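# A Short Proof of Phu's Theorem on Efficient Sets in $\mathbb{R}^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\subset\mathbb{R}^2$ be a nonempty closed convex set and let $C\subset\mathbb{R}^2$ be a nontrivial pointed convex cone, not necessarily closed. Phu (2005) showed that if $A\cap(\{a\}-C)$ is bounded for some $a\in A$, then the efficient set $E(A|C)$ is homeomorphic to a nonempty closed interval, which is bounded when $A$ is. His proof quotes an existence theorem for efficient points and then treats connectedness and closedness by separate arguments. We give a shorter, self-contained proof of the full statement. One application of Rolle's argument identifies $E(A|C)$ as the part of the lower boundary of $A$ lying in a closed, possibly infinitely wide, vertical strip, and the theorem follows from this description.

## 1. Theorems on Planar Efficient Sets

Let $A\subset\mathbb{R}^2$ be nonempty and let $C\subset\mathbb{R}^2$ be a convex cone containing $0$. We call $C$ *nontrivial* if it is neither $\{0\}$ nor $\mathbb{R}^2$, and *pointed* if $C\cap(-C)=\{0\}$. The *efficient set* of $A$ with respect to $C$ is

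$$E(A|C):=\{p\in A:\ A\cap(\{p\}-C)=\{p\}\}.$$

When $\operatorname{int}C\neq\emptyset$, the *weakly efficient set* is $E^w(A|C):=E(A|C')$, where $C':=\operatorname{int}C\cup\{0\}$.

We recall two earlier results, following the account in [5]. Neither is used below. The first was stated by Luc [3, 4], and Huy, Phuong, and Yen [2] completed its proof.

**Theorem 1.** [2] *If $A\subset\mathbb{R}^2$ is nonempty, compact and convex, and $C$ is a nontrivial convex cone with pointed closure, then $E(A|C)$ is homeomorphic to a point or to $[0,1]$.*

Huy [1] extended this to unbounded sets.

**Theorem 2.** [1] *Let $C\subset\mathbb{R}^2$ be a convex cone with nonempty interior and pointed closure. If $A\subset\mathbb{R}^2$ is nonempty and convex, and $A\cap(\{a\}-\overline{C})$ is compact for every $a\in A$, then each of $E(A|C)$ and $E^w(A|C)$ is homeomorphic to a nonempty closed interval.*

Phu [5] removed the condition on $\overline{C}$, thereby admitting cones such as the lexicographic one. His theorem is the subject of this note.

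**Theorem 3.** [5] *Suppose that*

(A₁) *$A\subset\mathbb{R}^2$ is nonempty, closed and convex,*

(A₂) *$C\subset\mathbb{R}^2$ is a nontrivial pointed convex cone,*

(A₃) *$A\cap(\{a\}-C)$ is bounded for some $a\in A$.*

*Then $E(A|C)$ is homeomorphic to a nonempty closed interval of $\mathbb{R}$, and this interval is bounded if $A$ is bounded.*

If $C$ is any nontrivial convex cone with nonempty interior, then $C'\subset C$ is pointed, since $\pm c\in\operatorname{int}C$ would give $0\in\operatorname{int}C$ and hence $C=\mathbb{R}^2$. So, as in [5], Theorem 3 for $C'$ has the following consequence.

**Corollary 4.** [5] *Let $C\subset\mathbb{R}^2$ be a nontrivial convex cone with nonempty interior. Under* (A₁) *and* (A₃), *the conclusion of Theorem 3 holds for $E^w(A|C)$.*

Like Phu, we begin by writing the lower boundary of $A$ as the graph of a convex function, and the idea of Step 1 below is his. The simplification comes from the following observation. If a point of the graph is dominated from the left, then some point to its left dominates *every* point of the graph to the right of itself, and likewise with left and right exchanged. This is an application of the mean value theorem for convex functions (see Wegge [7]), whose classical proof by Rolle's argument is written out in Step 2.

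We take for granted only two textbook facts about a real-valued convex function on an interval (for background, see [6, Chapter 5]).

- It is continuous at interior points. At an endpoint belonging to a nondegenerate interval, it has a finite one-sided limit not exceeding its value there.
- Each of its local minima is a global minimum.

## 2. Proof of Theorem 3

*Step 1: The lower boundary.* Choose linear coordinates in which $e:=(0,1)\in C$, and let the interval $I$ be the projection of $A$ to the first axis. The set $A$ contains no downward halfline. Indeed, if $p-te\in A$ for all $t\ge0$, then

$$a-\mu e=\lim_{t\to\infty}\Big[\Big(1-\frac{\mu}{t}\Big)a+\frac{\mu}{t}(p-te)\Big]\in A\quad\text{for all }\mu\ge0,$$

contrary to (A₃). So over each $x\in I$ the closed convex set $A$ has a lowest point $F(x)=(x,f(x))$, and $f$ is convex. If $I$ is nondegenerate and $x\in I$ is an endpoint, the one-sided limit $\ell\le f(x)$ satisfies $(x,\ell)\in A$, so $\ell=f(x)$. Thus $f$ is continuous on $I$, and $F$ is a homeomorphism onto its image.

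For $w,x\in I$, write $w\preceq x$ if $F(x)-F(w)\in C$. By (A₂), this is a partial order on $I$. Let $J$ be its set of minimal elements. Every point $(x,y)\in A$ lies in $\{F(x)\}+C$. Hence only points of $F(I)$ can be efficient, and it suffices to test their efficiency against points of $F(I)$. That is,

$$E(A|C)=F(J).\tag{1}$$

*Step 2: A formula for $J$.* Put

$$L:=\{z\in I:\ z\preceq t\text{ for all }t\in I\text{ with }t<z\},\qquad \alpha:=\sup L,$$

$$R:=\{z\in I:\ z\preceq t\text{ for all }t\in I\text{ with }t>z\},\qquad \beta:=\inf R,$$

where infinite values are allowed, $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. We claim that

$$J=\{x\in I:\ \alpha\le x\le\beta\}.\tag{2}$$

By the definitions of $L$ and $R$, no $x\in I$ with $x<\alpha$ or $x>\beta$ is minimal.

Conversely, suppose that $x\in I$ is not minimal, say $w\preceq x$ with $w\ne x$. The continuous convex function

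$$g(t):=f(t)-\frac{f(x)-f(w)}{x-w}\,t$$

satisfies $g(w)=g(x)$. It therefore has a local minimum at some $z$ strictly between $w$ and $x$, and so $g\ge g(z)$ on all of $I$. For every $t\in I$ on the same side of $z$ as $x$, we get

$$F(t)-F(z)=\frac{t-z}{x-w}\,\big(F(x)-F(w)\big)+\big(g(t)-g(z)\big)\,e\ \in\ C,\tag{3}$$

because both coefficients are nonnegative. Thus either $x>z$ and $z\in R$, or $x<z$ and $z\in L$. Accordingly $x>\beta$ or $x<\alpha$, which proves (2).

*Step 3: Nonemptiness of $J$.* We have $\alpha\le\beta$, since $z\in R$, $z'\in L$ and $z<z'$ would give $z\preceq z'\preceq z$, contradicting antisymmetry.

Let $x_0$ be the first coordinate of $a$. If $\alpha\le x_0\le\beta$, then $x_0\in J$. If $x_0>\beta$, take $z_n\in R$ with $z_n<x_0$ and $z_n\to\beta$. Then $z_n\preceq x_0$ and $a-F(x_0)\in C$, so all the points $F(z_n)$ lie in the bounded set $A\cap(\{a\}-C)$. A subsequence converges to a point of the closed set $A$. Hence $\beta$ is finite and belongs to $I$, and $\beta\in J$ by (2). If $x_0<\alpha$, the same argument with $L$ gives $\alpha\in J$.

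By (1) and (2), $E(A|C)$ is homeomorphic to the nonempty interval $J$. Every nonempty interval is homeomorphic to one of the closed intervals $\{0\}$, $[0,1]$, $[0,+\infty)$, $\mathbb{R}$. If $A$ is bounded, then $I$ is compact, and by (2) so is $J$. ∎

## 3. Concluding Remarks

The proof in [5] is the only earlier proof of Theorem 3 in this generality that we know of. Besides the construction of $F$, it has three parts:

- existence, obtained from Luc's theorem on efficient points of compact sets [4, Corollary 3.11] and a transfer from $\overline{A\cap(\{a\}-C)}$ to $A$;
- convexity of $J$, obtained by comparing difference quotients;
- closedness, obtained by a case analysis and a perturbation argument at the endpoints of $J$.

Here the identity (3) replaces both the second and the third part. The first then reduces to the Bolzano–Weierstrass theorem, so no result from vector optimization is needed. The closure of $C$ never appears, and it does not matter which boundary rays belong to $C$.

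This route also avoids two inaccuracies in the proof in [5], neither of which affects the truth of the theorem. First, the transfer argument there (formula (6) of [5]) relies on the inclusion $\overline{C}+(C\setminus\{0\})\subset C$. This fails for the lexicographic cone

$$C=\{(x,y):x>0\}\cup\{(0,y):y\ge0\},$$

as the sum $(0,-2)+(0,1)$ shows. Second, $J$ is asserted there to be closed in $\mathbb{R}$. For $A=\{(x,y):x>0,\ xy\ge1\}$ and $C=\mathbb{R}^2_+$, however, $J=(0,+\infty)$. What holds in general is that $J$ is closed relative to $I$, as (2) shows, and this suffices.
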